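# Completion Time in K-user Networks: Sharp Bounds on Non-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Erkip showed that the completion time region of a two-user multi-access or Gaussian broadcast channel is a union of two convex sets that need not be convex. We determine the extent of this non-convexity for $K$-user discrete memoryless networks, with relays, feedback and cooperation allowed. Every point in the convex hull of the region becomes achievable when multiplied by $2K/(K+1)$, and this factor is the best possible for every $K$. In the worst case, an exact description of the region takes $K!$ convex sets, and a description within any fixed factor strictly between 1 and 2 takes $2^{\Theta(K)}$. If the region is convex, all users can finish within $1+\frac12+\dots+\frac1K$ times the largest single-user completion time, and a multi-receiver channel attains this bound. Given the single-user completion times and a separation oracle for the constrained capacity regions, the weighted sum completion time can be minimized within a factor 2 with $O(K\log K)$ queries, while any fixed smaller factor requires exponentially many in the worst case. Finally, when finished users may keep transmitting, variable-length coding reduces completion times in expectation by a factor of at most 2.

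## I. Introduction

A capacity region is convex because two codes can share the channel. Weighted sums of rates therefore describe the whole region, and choosing an operating point is a convex problem. The situation changes when each user has a finite file and cares about when it is delivered. Liu and Erkip [1] formulated this problem information-theoretically and computed the *completion time region* $\mathcal D^*$ of several two-user channels. They found one convex subregion for each order of completion and showed that the union can be non-convex. For the Gaussian broadcast channel, they minimized the weighted sum completion time by treating the subregions separately.

With $K$ users there are $K!$ orders, so one would like to know whether a simpler description exists. Consider the binary adder channel $Y=X_1\oplus\dots\oplus X_K$, with files that each take one unit of time. Serving the users one at a time achieves every permutation of $(1,2,\dots,K)$. The average of these vectors gives each user the completion time $(K+1)/2$. However, no code lets everyone finish before time $K$, so the average must be multiplied by $2K/(K+1)$ to become achievable. For a general network, giving each user an equal share of time bounds the corresponding factor only by $K$.

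In this paper we show that the adder channel is the worst case among all networks, and we determine what improving on the factor 2 costs. The results hold for discrete memoryless networks. They also hold under expected per symbol cost constraints if the nodes share randomness.

1. Every $K$-user region satisfies $\frac{2K}{K+1}\operatorname{conv}\mathcal D^*\subseteq\mathcal D^*$, and the factor is sharp (Theorem 1).
2. The worst-case number of convex sets needed to describe $\mathcal D^*$ within a factor $\rho$ is $K!$ for $\rho=1$ and $2^{\Theta(K)}$ for fixed $1<\rho<2$ (Theorem 2).
3. If $\mathcal D^*$ is convex and each user alone can finish by time 1, then all can finish by time $1+\frac12+\dots+\frac1K$. This is sharp when a message may have several destinations (Theorem 3).
4. Suppose the single-user completion times are known and the constrained capacity regions are accessed through a separation oracle. Then 2 is the smallest constant factor within which polynomially many queries can minimize the weighted sum completion time (Theorem 4).
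5. If finished users may keep transmitting, twice the expected completion times of variable-length codes are achievable with fixed-length codes (Theorem 5).

The proofs use no formula for the capacity region. They also do not assume that the network can be operated in independent phases, which can be suboptimal in the presence of a relay [1, Sec. VII-B]. The main step is to show that a hyperplane certifying that one completion time vector is unachievable forces the whole region to obey the inequalities of a single shared server.

Raj, Telatar and Tse [2] minimized the sum completion time of the symmetric Gaussian multi-access channel. Ng, Médard and Ozdaglar [3] obtained a convex formulation for fixed rates with interference treated as noise. Langberg and Effros [4] studied general networks with different decoding times. They noted that the achievable file sizes for fixed decoding times form a convex set, whereas the achievable decoding times for fixed file sizes need not. Parts 1 and 2 of our Lemma 1 adapt arguments from [1] and [4].

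Several of our tools come from scheduling theory. The single-server inequality used in Lemma 4 is that of Queyranne [5]. It gives a job-by-job factor 2 on one machine [6], and the ratio $2-2/(n+1)$ for the weighted sum of $n$ completion times in a concurrent open shop [7]. For schedules of rates in a given polytope, random stretching gives a $(2+\epsilon)$-approximation of the weighted sum [8]–[10]. Beating 2 is NP-hard for concurrent open shops [11]. In comparison, Theorem 1 bounds all coordinates simultaneously for arbitrary codes on arbitrary networks, and our query lower bound is unconditional and uses a single receiver. We also use the geometric grids of [12] and the hidden-set method for oracle lower bounds, as in [13].

Section II gives the model. Section III treats approximation by convex sets, and Section IV treats regions that are exactly convex. Utility optimization is studied in Section V and variable-length codes in Section VI. Section VII concludes.

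*Notation:* We write $[K]=\{1,\dots,K\}$, $\rho_K=2K/(K+1)$ and $H_s=\sum_{i=1}^s1/i$, with $H_0=0$. The base of $\log$ is 2. Vector inequalities and the minimum $\mathbf x\wedge\mathbf y$ are coordinatewise. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf x_S$ is $\mathbf x$ with the coordinates outside $S$ set to zero. The sum of the coordinates of $\mathbf x\ge\mathbf 0$ is $|\mathbf x|$.

## II. Problem Formulation and Preliminaries

### A. Constrained Codes for a K-user Network

A network consists of finitely many nodes and a memoryless channel from their inputs to their outputs. User $k$ has a source node and a nonempty set of destination nodes. The messages $W_k$ are independent and uniform on sets of sizes $M_k$. Inputs may be subject to expected per symbol cost constraints, such as $E[X_{v,t}^2]\le P_v$. Every node has an input symbol that meets its constraint.

**Definition 1.** A *constrained code* with lengths $n_1,\dots,n_K$ uses a random seed that is independent of the messages and known to all nodes.

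1. The input of a node at time $t$ is a function of the seed, the node's past outputs, and those of its own messages $W_k$ for which $t\le n_k$.
2. Each destination of $W_k$ estimates it from the seed, its own messages, and its first $n_k$ outputs.

We call the restriction $t\le n_k$ in item 1 the *silence rule*.

**Definition 2.** File sizes $\boldsymbol\sigma\ge\mathbf 0$ are *achievable by times* $\mathbf d\ge\mathbf 0$ if, for every $\epsilon>0$ and all large real $m$, there is a constrained code with error probability at most $\epsilon$ and
$$\log M_k\ge m(\sigma_k-\epsilon),\qquad n_k\le m(d_k+\epsilon),\qquad k\in[K].$$
The set of such $\boldsymbol\sigma$ is denoted by $\mathcal B(\mathbf d)$. For given positive file sizes $\boldsymbol\tau$, the *completion time region* is $\mathcal D^*=\{\mathbf d:\boldsymbol\tau\in\mathcal B(\mathbf d)\}$.

The set of achievable pairs $(\boldsymbol\sigma,\mathbf d)$ is closed. Decreasing $\boldsymbol\sigma$ or increasing $\mathbf d$ preserves achievability. Dividing coordinate $k$ of $\mathcal B(\mathbf d)$ by $d_k$ gives the constrained capacity region of [1].

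The *single-user completion times* are $b_k=\inf\{d_k:\mathbf d\in\mathcal D^*\}$. Throughout, we assume $0<b_k<\infty$, meaning that every user has a finite positive capacity.

**Remark 1.** Without cost constraints, the seed can be fixed to its best value. For two-user discrete memoryless channels, Definition 1 then gives the codes of [1]. We use one scaling factor $m$ for all users, as in the proof of [1, Lemma 1].

### B. Operations on Codes

Two vectors are *similarly ordered* if one permutation sorts both into nondecreasing order.

**Lemma 1.** The following hold in every network.

1. $\mathcal B(\alpha\mathbf d)=\alpha\mathcal B(\mathbf d)$ for $\alpha>0$.
2. If $\mathbf d$ and $\mathbf d'$ are similarly ordered, then $\mathcal B(\mathbf d)+\mathcal B(\mathbf d')\subseteq\mathcal B(\mathbf d+\mathbf d')$.
3. If $\boldsymbol\sigma\in\mathcal B(\mathbf d)$ and $\mathbf T\ge\mathbf 0$ satisfies $T_k\ge d_k$ for all $k\in S$, then $\boldsymbol\sigma_S\in\mathcal B(\mathbf T)$.

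*Proof.* Part 1 follows by rescaling $m$.

For part 2, number the users so that both vectors are nondecreasing. Take a code for each pair, and raise their lengths to $n_k=\lfloor m(d_k+\epsilon)\rfloor$ and $n_k'=\lfloor m(d_k'+\epsilon)\rfloor$. Put $n_0=n_0'=0$. Each new message consists of one message for each code.

In round $k$, perform uses $n_{k-1}+1,\dots,n_k$ of the first code and then uses $n_{k-1}'+1,\dots,n_k'$ of the second. The nodes keep the two histories separate. Since the channel is memoryless, each code keeps its error probability and its costs. Round $k$ ends at time $n_k+n_k'$. By then both parts of message $k$ have been decoded, and its source uses neither part again.

For part 3, set $M_k=1$ and $n_k=0$ for $k\notin S$. Run the original code with these users' messages replaced by dummy messages drawn from the seed. The joint distribution of the inputs and outputs is unchanged. ∎

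**Remark 2.** For Gaussian multi-access and interference channels, Lemma 1 also holds without a seed. In part 3, fix the best values of the dummy messages, switch off their transmitters, and let the receivers add the missing signals. The upper bounds in Theorems 1–4 use only Lemma 1, so they apply to these channels with deterministic codes as well.

By parts 1 and 2, $\mathcal B(\mathbf d)$ is convex. Define
$$h(\mathbf y,\mathbf d)=\sup\{\mathbf y\cdot\boldsymbol\sigma:\boldsymbol\sigma\in\mathcal B(\mathbf d)\}.$$
If $\boldsymbol\sigma\notin\mathcal B(\mathbf d)$, some $\mathbf y$ satisfies $\mathbf y\cdot\boldsymbol\sigma>h(\mathbf y,\mathbf d)$. Negative entries of $\mathbf y$ can be replaced by zero, because $\mathcal B(\mathbf d)$ is closed under lowering coordinates. We call such a $\mathbf y\ge\mathbf 0$ a *certificate* for $(\boldsymbol\sigma,\mathbf d)$.

**Lemma 2.** We have $K\mathbf b\in\mathcal D^*$. If $\mathbf d,\mathbf x\in\mathcal D^*$ and $\eta>0$, then
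$$(1+\eta)\mathbf d\wedge(1+1/\eta)\mathbf x\in\mathcal D^*.\tag{1}$$

*Proof.* By Lemma 1 and closedness,
$$\boldsymbol\tau_{\{k\}}\in\mathcal B(\mathbf T)\quad\text{whenever }T_k\ge b_k.\tag{2}$$
Hence $\mathcal B(K\mathbf b)$ contains each $K\boldsymbol\tau_{\{k\}}$, and therefore their average $\boldsymbol\tau$.

Let $\mathbf T$ be the vector in (1), and let $S=\{k:T_k=(1+\eta)d_k\}$. By Lemma 1, $\mathcal B(\mathbf T)$ contains $(1+\eta)\boldsymbol\tau_S$ and $(1+1/\eta)\boldsymbol\tau_{S^c}$. Their convex combination with weights $1/(1+\eta)$ and $\eta/(1+\eta)$ is $\boldsymbol\tau$. ∎

### C. Two Families of Channels

For the binary adder channel with $\boldsymbol\tau=\mathbf 1$, the completion time region is
$$\mathcal D_\oplus=\{\mathbf d:d_{(i)}\ge i\text{ for all }i\},\tag{3}$$
where $d_{(i)}$ is the $i$th smallest coordinate. Serving the users one at a time achieves (3). Conversely, $i$ messages are decoded from the first $m(d_{(i)}+\epsilon)$ binary outputs, so Fano's inequality gives $d_{(i)}\ge i$.

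A Gaussian broadcast channel with equal gains has the same region when each $\tau_k$ equals the point-to-point capacity. The same converse applies because any one receiver can run all the decoders.

Our second family is the *switched multi-access channel*, specified by a finite set of *modes* $\mathcal R\subset\mathbb R_+^K$. In addition to the $K$ transmitters, it has a switch node with no message and no observations. In each channel use the switch selects a mode $\mathbf r\in\mathcal R$. The receiver observes $\mathbf r$ and, for each $k$, the input of transmitter $k$ through an independent erasure channel of capacity $r_k$. There is no feedback.

**Lemma 3.** In a switched multi-access channel, $\boldsymbol\sigma\in\mathcal B(\mathbf d)$ if some step function $\mathbf r(t)\in\mathcal R$ satisfies $\int_0^{d_k}r_k(t)\,dt\ge\sigma_k$ for all $k$. Moreover, for $\mathbf y\ge\mathbf 0$,
$$h(\mathbf y,\mathbf d)=\int_0^\infty\max_{\mathbf r\in\mathcal R}\sum_{k:\,d_k>t}y_kr_k\,dt.\tag{4}$$

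*Proof.* Point-to-point codes on each step give the first statement. Choosing a maximizing mode at each time then gives "$\ge$" in (4).

For the reverse inequality, condition on the seed. The sequence of modes is then fixed, and the other users' outputs are independent of $W_k$ and its outputs. Fano's inequality gives
$$(1-\epsilon)\log M_k-1\le E\sum_{t\le n_k}r_k(t).$$
Multiply by $y_k/m$, sum over $k$, and bound the contribution of each channel use by its maximum over $\mathcal R$. Letting $m\to\infty$ and $\epsilon\to0$ gives "$\le$". ∎

## III. Convex Approximation of the Completion Time Region

### A. Approximation by One Convex Set

A certificate is a linear inequality in the file sizes, valid for one vector of times. The next lemma turns it into a linear inequality in the times, valid on all of $\mathcal D^*$ regardless of the order of completion.

**Lemma 4.** Let $\mathbf T\notin\mathcal D^*$ have positive coordinates, let $\mathbf y$ be a certificate for $(\boldsymbol\tau,\mathbf T)$, and put $p_k=y_k\tau_k/(\mathbf y\cdot\boldsymbol\tau)$. Then every $\mathbf d\in\mathcal D^*$ satisfies
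$$\sum_kp_k\frac{d_k}{T_k}>\frac1{\rho_K}.\tag{5}$$

*Proof.* Put $u_k=d_k/T_k$ and number the users so that $0<u_1\le\dots\le u_K$. Fix $k$. Every $i\le k$ has $d_i\le u_kT_i$, so Lemma 1 gives
$$\boldsymbol\tau_{[k]}\in\mathcal B(u_k\mathbf T)=u_k\mathcal B(\mathbf T).$$
It follows that
$$\sum_{i\le k}y_i\tau_i\le u_k\,h(\mathbf y,\mathbf T)<u_k\,\mathbf y\cdot\boldsymbol\tau,$$
that is, $u_k>p_1+\dots+p_k$. These are the constraints of a single server with job sizes $p_k$. As in [5], multiply by $p_k$ and sum. Since $\sum_kp_k=1$,
$$\sum_kp_ku_k>\sum_kp_k\sum_{i\le k}p_i=\frac12\Big(1+\sum_kp_k^2\Big)\ge\frac12\Big(1+\frac1K\Big).\qquad∎$$

**Theorem 1.** Every $K$-user network satisfies
$$\frac{2K}{K+1}\operatorname{conv}\mathcal D^*\subseteq\mathcal D^*.$$
For the region (3), no smaller factor suffices.

*Proof.* Let $\mathbf x\in\operatorname{conv}\mathcal D^*$, and suppose $\mathbf T=\rho_K\mathbf x\notin\mathcal D^*$. Inequality (5) is linear in $\mathbf d$, so it also holds at $\mathbf x$. There its left side equals $1/\rho_K$, a contradiction.

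The convex hull of (3) contains $\frac{K+1}2\mathbf 1$, while $t\mathbf 1\in\mathcal D_\oplus$ requires $t\ge K$. This proves sharpness. ∎

**Remark 3.** For two users the factor is $4/3$. It applies to the Gaussian interference channel in the weak and mixed regimes, for which [1] gives only inner and outer bounds. It is attained by the equal-gain Gaussian broadcast channel.

### B. Approximation by Several Convex Sets

For $\rho\ge1$, consider the least number of convex subsets of $\mathcal D^*$ whose union contains $\rho\mathcal D^*$. Let $N_\rho(K)$ be the supremum of this number over all $K$-user networks and file sizes.

A geometric grid over the relevant range of each coordinate has size $(\log K)^{\Theta(K)}$. The following lemma reduces this to $2^{O(K)}$ by placing the grid at a point whose product of coordinates is nearly minimal.

**Lemma 5.** Let $\eta>0$ and $J=\lceil K\ln(2+2/\eta)/\ln(1+\eta)\rceil$. There is a set $G\subseteq\mathcal D^*$ of at most $\binom{J+K}K$ points such that every $\mathbf d\in\mathcal D^*$ has some $\mathbf g\in G$ with $\mathbf g\le(1+\eta)^2\mathbf d$. Given $\mathbf b$, this set can be found with at most $(1+\log K)\binom{J+K}K$ tests of membership in $\mathcal D^*$.

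*Proof.* For a base point $\mathbf x\in\mathcal D^*$ and a vector $\mathbf j$ of nonnegative integers, define
$$g_k(\mathbf j)=(1+1/\eta)(1+\eta)^{-j_k}x_k.$$
Start with $\mathbf x=K\mathbf b$ and test the $\binom{J+K}K$ points with $|\mathbf j|\le J$. If a point with $|\mathbf j|=J$ lies in $\mathcal D^*$, make it the new base point and repeat.

By the choice of $J$, each such move multiplies $\prod_kx_k$ by at most $2^{-K}$. This product starts at $K^K\prod_kb_k$ and never falls below $\prod_kb_k$. Hence there are at most $\log K$ moves.

At the last base point, no grid point with $|\mathbf j|\ge J$ lies in $\mathcal D^*$, since lowering $\mathbf j$ preserves membership. The set $G$ of all grid points in $\mathcal D^*$ has therefore been found. Given $\mathbf d\in\mathcal D^*$, round the vector (1) up to the grid. The result lies in $G$ and is at most $(1+\eta)^2\mathbf d$. ∎

For fixed $\eta$, we have $\binom{J+K}K\le(e(1+J/K))^K=2^{O(K)}$.

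**Theorem 2.**

1. $N_1(K)=K!$.
2. For every fixed $1<\rho<2$, $N_\rho(K)=2^{\Theta(K)}$ as $K\to\infty$.
3. $N_\rho(K)=1$ if and only if $\rho\ge2K/(K+1)$.

*Proof.* Part 3 restates Theorem 1.

For part 1, Lemma 1 shows that the points of $\mathcal D^*$ sorted by a given permutation form a convex set. Thus $K!$ sets suffice. In $\mathcal D_\oplus$, consider the midpoint of two distinct permutations of $(1,\dots,K)$. Its coordinates sum to $K(K+1)/2$, so it lies in $\mathcal D_\oplus$ only if it is itself such a permutation. This is impossible because its Euclidean norm is strictly smaller. The $K!$ permutations therefore need different convex sets.

For the upper bound in part 2, apply Lemma 5 with $(1+\eta)^2=\rho$ and use the sets $\mathbf g+\mathbb R_+^K$, $\mathbf g\in G$.

For the lower bound, write $\rho=2-\epsilon$, let $K\ge8/\epsilon$, and suppose $N$ convex sets suffice for $\mathcal D_\oplus$. Let $\boldsymbol\pi$ be a uniformly random permutation of $(1,\dots,K)$. One of the sets contains $\rho\boldsymbol\pi$ on an event $F$ of probability at least $1/N$. By convexity, $\rho E[\boldsymbol\pi\mid F]\in\mathcal D_\oplus$.

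Let $s=\lceil\epsilon K/4\rceil$, and let $S$ index the $s$ largest coordinates of $E[\boldsymbol\pi\mid F]$. Put $Z=\sum_{k\in S}\pi_k-s(K+1)/2$. By (3),
$$E[Z\mid F]\ge\frac{s(2K-s+1)}{2\rho}-\frac{s(K+1)}2=\frac{s(\epsilon K+\epsilon-s-1)}{2\rho}\ge\frac{s\epsilon K}8.$$
The variable $Z$ is a centered sum of $s$ samples drawn without replacement from numbers in $[0,K]$. Hoeffding's bound for such sums [14] states that $Ee^{\lambda Z}\le e^{\lambda^2sK^2/8}$. Jensen's inequality then gives, for $\lambda>0$,
$$e^{\lambda s\epsilon K/8}\le E[e^{\lambda Z}\mid F]\le Ne^{\lambda^2sK^2/8}.$$
Taking $\lambda=\epsilon/(2K)$ yields $\ln N\ge s\epsilon^2/32\ge\epsilon^3K/128$. ∎

## IV. Networks with a Convex Completion Time Region

The two-user Gaussian broadcast region is never convex [1, Prop. 4]. We now give an obstruction to convexity that applies to every network. Define the *congestion*
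$$\Gamma=\frac{\min\{t:t\mathbf 1\in\mathcal D^*\}}{\max_kb_k}.$$
It always lies between 1 and $K$, and it equals $K$ for the adder channel.

**Theorem 3.** If $\mathcal D^*$ is convex, then $\Gamma\le H_K$. For every $K$ there is a discrete memoryless network, in which messages may have several destinations, whose region for $\boldsymbol\tau=\mathbf 1$ is the convex set
$$\mathcal H=\Big\{\mathbf d:\sum_{k\in S}d_k\ge|S|H_{|S|}\text{ for all }S\subseteq[K]\Big\}.\tag{6}$$
This network has $\Gamma=H_K$.

*Proof.* Scale $\boldsymbol\tau$ so that $\max_kb_k=1$. We show by induction on $s=|S|$ that $\boldsymbol\tau_S\in\mathcal B(H_s\mathbf 1)$. The case $s=0$ is trivial.

For $k\in S$, first serve $S\setminus\{k\}$ in time $H_{s-1}$. Then serve the remaining users for one time unit each, starting with $k$. By (2) and part 2 of Lemma 1, this gives a point of $\mathcal D^*$ that equals $H_{s-1}$ on $S\setminus\{k\}$ and $H_{s-1}+1$ at $k$. The average of these $s$ points equals $H_s$ on $S$, and it lies in $\mathcal D^*$ by convexity. Part 3 of Lemma 1 completes the induction. Taking $S=[K]$ gives $\Gamma\le H_K$.

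For the construction, put $a_i=1+H_{i-1}$, so that
$$a_{i+1}-a_i=\frac1i,\qquad\sum_{i=1}^sa_i=sH_s.\tag{7}$$
Introduce one receiver for every nonempty sequence $(k_1,\dots,k_s)$ of distinct users. It demands the messages of those users and has $s$ subchannels. In each channel use, subchannel $j$ may be assigned to one user $k_i$ with $i\ge j$, to whom it contributes capacity $1/a_i$. These assignments are the modes of a switched multi-access channel. Different receivers have separate switches and separate transmitter inputs. Thus $\mathbf d$ is achievable exactly when it is achievable for every receiver.

Let $\mathbf d$ be achievable and let $S$ be nonempty. Consider the receiver that lists $S$ so that $d_{k_1}\ge\dots\ge d_{k_s}$. Apply (4) with $y_{k_i}=a_i$. With the convention $\max\emptyset=0$, we obtain
$$sH_s\le\int_0^\infty\max\{i:d_{k_i}>t\}\,dt=\sum_{k\in S}d_k.$$
Hence $\mathcal D^*\subseteq\mathcal H$.

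Conversely, let $\mathbf d\in\mathcal H$ and fix any receiver. User $k_i$ needs a total of $a_i$ time units on subchannels $1,\dots,i$ before time $d_{k_i}$. Cut the time axis at the coordinates of $\mathbf d$, and regard each pair of a subchannel and an interval as a divisible resource. By the max-flow min-cut theorem, all demands can be met provided that
$$\sum_{i\in I}a_i\le\int_0^\infty\max\{i\in I:d_{k_i}>t\}\,dt\qquad\text{for every }I\subseteq[s].\tag{8}$$
Appendix A proves (8), so Lemma 3 gives $\mathcal H\subseteq\mathcal D^*$.

Finally, (6) gives $b_k=1$ for all $k$, and $t\mathbf 1\in\mathcal H$ if and only if $t\ge H_K$. ∎

## V. Utility Optimization with an Oracle

Liu and Erkip observed that knowledge of the constrained capacity regions makes it easy to test one vector $\mathbf d$, but does not directly yield $\mathcal D^*$ [1, Sec. II-D]. We now count the tests needed for optimization.

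An algorithm is given $K$, $\boldsymbol\tau$ and $\mathbf b$, and learns about the network only through queries $(\boldsymbol\sigma,\mathbf d)$. The oracle either reports that $\boldsymbol\sigma\in\mathcal B(\mathbf d)$ or returns a certificate. The algorithm must work whichever certificates are returned.

The cost $U$ is a known nonzero function on $\mathbb R_+^K$ that is convex, nondecreasing and positively homogeneous. The weighted sum completion time is an example. A *$\rho$-approximation* is a point of $\mathcal D^*$ whose cost is at most $\rho\inf_{\mathcal D^*}U$.

**Theorem 4.**

1. A 2-approximation can be found with $\lceil9K\ln(3K)\rceil$ queries.
2. For fixed $\rho>1$, a $\rho$-approximation can be found with $2^{O(K)}$ queries.
3. For fixed $1\le\rho<2$, an algorithm that finds a $\rho$-approximation with probability at least $1/2$ needs $2^{\Omega(K)}$ queries in the worst case. This holds even for switched multi-access channels with $\boldsymbol\tau=\mathbf 1$ and $U(\mathbf d)=\sum_kd_k$.

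*Proof.* Part 2 follows by choosing the best point of the set $G$ in Lemma 5. Part 3 is proved in Appendix B.

For part 1 we use the center of gravity method [15], with Lemma 4 supplying the cuts. We need Grünbaum's theorem [16]: a hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of the volume on each side.

Let $\eta=1/(3K)$, and start from the box $\prod_k[b_k,(1+3K/\eta)b_k]$. At each step, let $\mathbf x$ be the centroid of the current body and query $(\boldsymbol\tau,\rho_K\mathbf x)$.

* If a certificate is returned, keep the half-space $\sum_kp_kd_k/x_k\ge1$, with $p_k$ as in Lemma 4. No point of $\mathcal D^*$ is discarded.
* Otherwise, record $\rho_K\mathbf x\in\mathcal D^*$. Take a subgradient $\mathbf v$ of $U$ at $\mathbf x$, which is nonzero because $U(\mathbf x)>U(\mathbf 0)$. Keep the half-space $\mathbf v\cdot\mathbf d\le\mathbf v\cdot\mathbf x$. Every discarded point costs more than $U(\mathbf x)$.

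Both cuts pass through $\mathbf x$. Since $1-1/e<e^{-1/3}$, less than a fraction $(3K)^{-3K}$ of the initial volume remains after $\lceil9K\ln(3K)\rceil$ steps.

Fix any $\mathbf d\in\mathcal D^*$. By Lemma 2, $\mathbf d'=(1+\eta)\mathbf d\wedge(1+1/\eta)K\mathbf b$ lies in $\mathcal D^*$. The box $\prod_k[d_k',d_k'+\eta b_k]$ lies in both $\mathcal D^*$ and the initial box, and all its points are at most $(1+\eta)^2\mathbf d$. It occupies a fraction $(\eta^2/(3K))^K=(3K)^{-3K}$ of the initial volume.

One of its points was therefore discarded, necessarily in a step of the second kind. The point recorded in that step has cost at most
$$\rho_K(1+\eta)^2U(\mathbf d)\le\rho_K(1+1/K)U(\mathbf d)=2U(\mathbf d).$$
Since $\mathbf d$ was arbitrary, the best recorded point is a 2-approximation. ∎

## VI. Completion Time with Variable-Length Codes

Choosing a code at random attains points of $\operatorname{conv}\mathcal D^*$ in expectation, and Theorem 1 bounds the resulting gain. A variable-length code can also let the decoding times depend on the messages and the noise.

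A source may not know when its message has been decoded. In this section we therefore drop the silence rule, as in [4]. Write $\mathcal B^\circ$ and $\mathcal D^\circ$ for the resulting fixed-length regions. Lemma 1 holds for them with the same proof, so certificates exist.

In a variable-length code, each destination of $W_k$ decides at a stopping time based on the information available to it. Let $N_k$ be the latest of these times. We say that $\mathbf x$ is *achievable in expectation* if Definition 2 holds for $(\boldsymbol\tau,\mathbf x)$ with $EN_k$ in place of $n_k$.

**Theorem 5.** If $\mathbf x$ is achievable in expectation, then $2\mathbf x\in\mathcal D^\circ$. No smaller constant works for all $K$.

*Proof.* Suppose $2\mathbf x\notin\mathcal D^\circ$. By closedness, there is $\mathbf T\notin\mathcal D^\circ$ with $T_k>2x_k$ for all $k$. Take a certificate $\mathbf y$ and define $p_k$ as in Lemma 4.

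Fix a variable-length code with parameters $m$ and $\epsilon$. For $\alpha>0$, put $q_k(\alpha)=\Pr(N_k\le\alpha mT_k)$. Make each destination of $W_k$ report an estimate at time $\lfloor\alpha mT_k\rfloor$, guessing if it has not yet stopped. All transmissions are left unchanged. By Fano's inequality, the mutual information between $W_k$ and each of these estimates is at least
$$I_k=\max\{0,(q_k(\alpha)-\epsilon)\log M_k-1\}\ge m\tau_kq_k(\alpha)-m\epsilon(1+\tau_k)-1.$$

Interleave many independent copies of this code symbol by symbol. Let each user choose its messages for the copies from an independent random outer codebook with uniform entries. Averaged over the other users' codebooks, each destination sees a memoryless channel. The point-to-point coding theorem gives $(I_1,\dots,I_K)\in\mathcal B^\circ(\alpha m\mathbf T)$.

Consequently $\sum_ky_kI_k\le\alpha m\,\mathbf y\cdot\boldsymbol\tau$, and
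$$\sum_kp_kq_k(\alpha)\le\alpha+\epsilon',$$
where $\epsilon'$ does not depend on $\alpha$ and tends to zero as $m\to\infty$ and $\epsilon\to0$. Therefore
$$\sum_kp_k\frac{EN_k}{mT_k}\ge\int_0^1\Big(1-\sum_kp_kq_k(\alpha)\Big)d\alpha\ge\frac12-\epsilon'.$$
In the limit, $\sum_kp_kx_k/T_k\ge1/2$. This contradicts the choice of $\mathbf T$.

For the adder channel, (3) remains valid without the silence rule. Letting the seed choose a uniformly random order achieves $\frac{K+1}2\mathbf 1$ in expectation. The constant must therefore be at least $\rho_K$ for every $K$. ∎

## VII. Conclusions and Discussions

### A. Summary

The description of the completion time region by one convex set for each order of completion extends to all the networks considered here, and in the worst case all $K!$ sets are needed. Allowing a fixed factor below 2 reduces this number only to an exponential, while a single convex set suffices at the factor $2K/(K+1)$. Utility optimization in the oracle model has the same threshold 2. Exact convexity is possible only when the congestion is at most $H_K$.

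### B. Remaining Questions

The example attaining $H_K$ uses several destinations per message, and we have not determined the largest congestion compatible with convexity in a single-receiver multi-access channel. The query lower bound uses channels with exponentially many modes, so it says nothing about the computational complexity of explicitly given Gaussian channels. For fixed $K$, our results place the best constant in Theorem 5 only between $2K/(K+1)$ and 2.

## Appendix A: Proof of Inequality (8)

Write $I=\{i_1>i_2>\dots>i_u\}$ and put $i_{u+1}=0$. Define
$$g_\ell=i_\ell-i_{\ell+1}-1\ge0,\qquad D_\ell=\max\{d_{k_{i_1}},\dots,d_{k_{i_\ell}}\}.$$
Since $\mathbf d\in\mathcal H$, we have $D_\ell\ge H_\ell$ and $\sum_{\ell=1}^uD_\ell\ge uH_u$. The right side of (8) equals
$$\sum_{\ell=1}^u(i_\ell-i_{\ell+1})D_\ell=\sum_{\ell=1}^uD_\ell+\sum_{\ell=1}^ug_\ell D_\ell\ge uH_u+\sum_{\ell=1}^ug_\ell H_\ell.$$

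To bound the left side, start from the sequence $(u,u-1,\dots,1)$. By (7), its values $a_i$ sum to $uH_u$. We reach $(i_1,\dots,i_u)$ by adding one to the $\ell$ largest entries, $g_\ell$ times for each $\ell$. By (7), each such operation raises the sum by the reciprocals of $\ell$ distinct positive integers, hence by at most $H_\ell$. The left side of (8) is therefore at most $uH_u+\sum_\ell g_\ell H_\ell$. ∎

## Appendix B: Proof of Theorem 4, Part 3

Write $\rho=2-\epsilon$ and let $L=\lceil6/\epsilon\rceil$. For $K\ge L^2$, put $q=\lfloor K/L^2\rfloor$. Channel 0 has the modes
$$\mathcal R_0=\{(1+1/L)\mathbf 1+L\mathbf 1_A:A\subseteq[K],\ |A|=q\}.$$
Let $\chi$ assign the users independently and uniformly to classes $S_1,\dots,S_L$. Channel $\chi$ has the modes
$$\mathcal R_\chi=\mathcal R_0\cup\{L\mathbf 1_{S_1},\dots,L\mathbf 1_{S_L}\}.$$
All these channels have $b_k=1/(L+1+1/L)$ for every $k$.

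*Step 1: The optimal costs differ.* Let $\mathbf d$ be achievable in channel 0, and put $S=\{k:d_k\le1\}$. Formula (4) with $\mathbf y=\mathbf 1_S$ gives
$$|S|\le(1+1/L)\sum_{k\in S}d_k+Lq.$$
Add $K-|S|\le\sum_{k\notin S}d_k$ and use $Lq\le K/L$. This yields $\sum_kd_k\ge K(L-1)/(L+1)$.

In channel $\chi$, serve the classes in decreasing order of size, each for time $1/L$. The cost is at most $K(L+1)/(2L)$. The ratio of the two bounds is
$$\frac{2L(L-1)}{(L+1)^2}>2-\frac6L\ge\rho.$$
Thus no point achievable in channel 0 is a $\rho$-approximation for channel $\chi$.

*Step 2: A fixed weight vector rarely detects the new modes.* Fix a nonzero $\mathbf z\ge\mathbf 0$, and let $A$ index its $q$ largest coordinates. Then
$$\max_{\mathbf r\in\mathcal R_0}\mathbf z\cdot\mathbf r=(1+1/L)|\mathbf z|+L|\mathbf z_A|.$$
If the mode $L\mathbf 1_{S_i}$ exceeds this value, then
$$\sum_{k\in S_i\setminus A}z_k>\frac{|\mathbf z|}L+\frac{|\mathbf z|}{L^2}.$$
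The left side is a sum of independent variables in the intervals $[0,z_k]$, $k\notin A$, and its mean is at most $|\mathbf z|/L$. By Hoeffding's inequality [14], it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_{k\notin A}z_k^2)$.

Each $z_k$ with $k\notin A$ is at most $|\mathbf z|/q$, so $\sum_{k\notin A}z_k^2\le|\mathbf z|^2/q$. A union bound over the classes gives
$$\Pr\Big(\max_{\mathbf r\in\mathcal R_\chi}\mathbf z\cdot\mathbf r>\max_{\mathbf r\in\mathcal R_0}\mathbf z\cdot\mathbf r\Big)\le Le^{-2q/L^4}.$$
For fixed $(\mathbf y,\mathbf d)$, the integral (4) involves at most $K$ nonzero weight vectors. A fixed certificate for channel 0 is therefore also a certificate for channel $\chi$, except with probability at most $\delta=KLe^{-2q/L^4}$.

*Step 3: Few queries cannot distinguish the channels.* Fix an oracle for channel 0. Let the oracle for channel $\chi$ give the same answer whenever that answer is valid, and any valid answer otherwise. Affirmative answers are always valid, because $\mathcal R_0\subseteq\mathcal R_\chi$.

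Fix the random choices of an algorithm that makes at most $N$ queries, and run it on channel 0. Its queries and its output $\hat{\mathbf d}$ do not depend on $\chi$. Count $(\mathbf 1,\hat{\mathbf d})$ as one further query.

With probability at least $1-(N+1)\delta$, all the answers are valid for channel $\chi$. The algorithm then outputs $\hat{\mathbf d}$ on that channel as well, and $\hat{\mathbf d}$ is achievable there only if it is achievable in channel 0. By Step 1, the algorithm fails.

Averaging over the algorithm's random choices, a success probability of at least $1/2$ on every channel requires
$$N+1\ge\frac1{2KL}\exp\Big(\frac{2\lfloor K/L^2\rfloor}{L^4}\Big)=2^{\Omega(K)}.\qquad∎$$
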